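\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SMC}{\mathrm{SMC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Sample Complexity of Multicalibration via Random Square Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

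\begin{document}
\maketitle

\begin{abstract}
Collina, Lu, Noarov and Roth proved that learning an $\eps$-multicalibrated
predictor for polynomially many groups takes $\widetilde\Theta(\eps^{-3})$
samples, and $\widetilde\Theta(\eps^{-3/p})$ samples in the weighted $L_p$
metric for $1\le p\le2$. We give short, self-contained proofs of both bounds,
for randomized predictors and for the same elicitable properties. The hard
groups are $O(\log^3(1/\eps))$ independent random square waves, analyzed with
one characteristic function and Hoeffding's inequality. No codes, dyadic
decompositions, Walsh expansions or decoders are used. The upper bound comes
from multiplying two supermartingales and invokes no regret theorem. The shorter
argument is also sharper: the lower bound loses no logarithmic factor, and the
sample complexity in Expected Calibration Error is $\Theta(\eps^{-3})$ under
every group budget $\eps^{-\kappa}$ with fixed $\kappa>0$.
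\end{abstract}

\section{Introduction}

\paragraph{Calibration and multicalibration.}
A calibrated predictor is one whose prediction $v$ is right on average over the
occasions when it is made. Its Expected Calibration Error (ECE) is the average
size of the bias that remains after conditioning on the prediction.
Multicalibration \cite{HKRR18} asks for small ECE on each member of a family $G$
of groups.

\paragraph{Batch multicalibration.}
In the batch problem, the learner knows $G$, sees $n$ independent examples, and
must return a predictor, possibly randomized, whose error on the population is
at most $\eps$. Without groups, about $\eps^{-2}$ examples suffice, since one
can predict the overall mean. Groups make the problem harder when they prevent
the learner from pooling contexts with different means.

\paragraph{Prior work on sample complexity.}
Collina, Lu, Noarov and Roth \cite{CLNR26a} showed that the right exponent is
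$3$ whenever $|G|$ may grow polynomially in $1/\eps$. They also obtained the
exponent $3/p$ for $L_p$ metrics with $p\le2$ and for regular scalar
properties.\footnote{All references to \cite{CLNR26a} are to the version of
April 2026.} Their lower bound is $\Omega(\eps^{-3/p}/\log^3(1/\eps))$, with
$O(\log^4(1/\eps))$ groups. Its central step approximates every threshold
function on an ordered domain by a combination of these few groups. To do so,
it splits thresholds into dyadic blocks and builds a low-correlation code at
each scale. A packing code, a nearest-neighbor decoder and Fano's inequality
finish the proof. The later extension to multilevel properties \cite{LBPK26}
follows the same plan. It takes its threshold approximation from the subsampled
Walsh expansion of \cite{CLNR26b}, which needs $O(\log^3m)$ groups on $m$
points.

The upper bounds of \cite{CLNR26a} import the online guarantees of
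\cite{NRRX25,HLSS25}. For $L_p$ metrics, the transfer to the population uses
Freedman's inequality, peeling over the variance, and separate treatment of
light and heavy buckets. For $p=1$, more direct arguments based on exponential
weights and martingale concentration have since appeared
\cite{NR26,LBPK26,Oko26a}.

\paragraph{Our contributions.}
We show that the lower bound does not require approximating thresholds. It is
enough to have a combination of groups with the correct \emph{sign} on each side
of the threshold and with magnitude at least a constant times the reciprocal of
the distance to it. Random square waves provide this directly
(Table~\ref{tab:compare}). We also derive all the upper bounds of
\cite{CLNR26a} from a single elementary inequality.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|p{4.1cm}|p{3.3cm}|l|}
\hline
Paper & Groups & Statistical step & Lower bound in ECE\\
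\hline
\cite{CLNR26a} & Threshold approximation by dyadic blocks and codes
 & Packing, decoder, Fano & $\eps^{-3}/\log^3(1/\eps)$\\
\hline
\cite{LBPK26} ($k\ge2$ levels) & Threshold approximation by a subsampled Walsh
 expansion & Packing, decoder, Fano & $\eps^{-(k+2)}/\log^{k+2}(1/\eps)$\\
\hline
This paper & I.i.d.\ square waves & One change of measure & $\eps^{-3}$\\
\hline
\end{tabular}
\caption{Batch lower bounds that use polylogarithmically many binary groups.}
\label{tab:compare}
\end{table}

\subsection{Our Results}

\begin{enumerate}
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} For every regular property
and every $p\ge1$, $L_p$ multicalibration requires $\Omega(\eps^{-3/p})$
samples, already for $O(\log^3(1/\eps))$ binary groups.

\item \textbf{Upper bounds (Theorem~\ref{thm:upper}).} Under the Lipschitz
hypothesis of \cite{CLNR26a}, even swap $L_p$ multicalibration is achievable
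with $O(\eps^{-3/p}\log(2|G|/\eps))$ samples for $p\le2$, and with
$O(\eps^{-(p+1)/p}\log(2|G|/\eps))$ samples for $p\ge2$. For ordinary ECE,
$O(\eps^{-3}+\eps^{-2}\log|G|)$ samples suffice.
\end{enumerate}
These statements imply the lower bound theorem and both upper bound theorems of
\cite{CLNR26a}. For means, expectiles and bounded-density quantiles, and any
fixed polynomial group budget, they give $\widetilde\Theta(\eps^{-3/p})$ for
$p\in[1,2]$ and $\Theta(\eps^{-3})$ for $p=1$.

\subsection{Lower Bound Proof Overview}

\paragraph{The hard instance.}
As in \cite{CLNR26a}, the context is uniform on $[m]$, and the true values
$t_1<\dots<t_m$ form a staircase that hides random bits. For ECE, the steps have
height of order $\gamma\asymp\eps$, and $m\asymp1/\eps$.

\paragraph{Step 1: Square waves detect the side of a threshold.}
A sine wave at $r$ and a square wave at $i$, with a common frequency $\omega$
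and a common random phase, have expected product $\sin(\omega(r-i))/\pi$. If
$\omega$ has a Gamma distribution, the average of this expression has a closed
form. Shape $1$ gives a value of order $1/(r-i)$. Shape $1/\log_2m$ gives a
value of the same sign and of size about $1/\log m$ throughout the domain. We
mix the two shapes. The second term absorbs the error from sampling only
$O(\log^3m)$ waves, and the first term survives.

\paragraph{Step 2: Multicalibrated predictions rarely miss.}
A prediction that is wrong by $d$ steps has a residual of order $d\gamma$. The
test from Step~1 weights it by order $1/d$, with the matching sign. So each miss
contributes order $\gamma$ to the multicalibration error, and nothing cancels.

\paragraph{Step 3: Rarely missing takes many samples.}
A predictor that is independent of the hidden bits has a small miss rate only
with probability $e^{-\Omega(m)}$. The sample must therefore carry $\Omega(m)$
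nats about the bits, while each example carries $O(\gamma^2)$.

\subsection{Upper Bound Proof Overview}

We give each calibration test a gambler who bets on the residual. The learner
randomizes between two adjacent grid points so that the gamblers' total wealth
is a supermartingale. The reciprocal of a gambler's wealth, multiplied by the
exponential of its accumulated population advantage, is a second
supermartingale. In the product of the two resulting bounds the wealth cancels,
leaving a bound on the population advantage. Empirical calibration error never
enters.

\subsection{Additional Related Work}

\paragraph{Sources of the lower bound argument.}
The monotone staircase, and the use of a prediction-dependent threshold to turn
calibration into accuracy, are due to \cite{CLNR26a,CLNR26b}. The closest
precedent for our groups is the Walsh subsampling of \cite{CLNR26b}. Realizing a
translation-invariant kernel by random frequencies and phases is the random
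features method of Rahimi and Recht \cite{RR07}. What we add is the weaker,
one-sided requirement of Lemma~\ref{lem:waves} and the frequency distribution
that meets it. The weakening is what saves the logarithms: a \emph{uniform}
margin cannot exceed the discrepancy of the greater-than matrix, which is of
order $1/\log m$. The Hilbert kernel $1/(r-i)$ also appears in the analysis of
that discrepancy \cite{SY23}.

Step~3 is a standard packing-free form of Fano's argument; compare \cite{DW13}.
Recovering most hidden bits, rather than all of them, also underlies recent
lower bounds for calibrated multiaccuracy \cite{LNR26} and for swap
multicalibration \cite{Oko26a}. The latter has no logarithmic loss, but it
concerns the stronger swap metric and a class containing all thresholds.

\paragraph{Sources of the upper bound argument.}
Our learner is an instance of defensive forecasting \cite{VTS05}, with the
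product update of \cite{CMS07}; see \cite{FP26} for a general framework.
Randomizing at a sign change goes back to Foster \cite{Fos99} and is used for
elicitable properties in \cite{HLSS25}. Bounding a test's correlation by its own
second moment is the theme of second-order multicalibration \cite{Oko26b}. The
sign tests and the additive dependence on $\log|G|$ in
Theorem~\ref{thm:upper}(b) come from \cite{NR26,LBPK26}, and linear dependence
on $\log|G|$ for swap ECE appears in \cite{Oko26a}. On this side our
contribution is the short proof that covers every $p$ at once.

\section{Preliminaries}

Logarithms are natural unless a base is shown. The only tools we assume are the
inequalities of Markov, Jensen and Hoeffding, the chain rule and data processing
for KL divergence, and the characteristic function of the Gamma distribution.

\subsection{Multicalibration for randomized predictors}

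Let $\Gamma$ be a $[0,1]$-valued property of distributions on $\mathcal Y$, with
identification function $\V:[0,1]\times\mathcal Y\to[-1,1]$. The main example is
the mean, where $\mathcal Y=[0,1]$ and $\V(v,y)=v-y$. Let $P$ be a distribution
on $\mathcal X\times\mathcal Y$, and let $G$ be a nonempty finite family of
groups $g:\mathcal X\to\{0,1\}$.

A \emph{predictor} $Q$ assigns to each context $x$ a distribution $Q_x$, all
supported on one finite subset of $[0,1]$. We write $\E_Q$ and $\Pbb_Q$ for the
experiment that draws $(X,Y)\sim P$ and then a prediction $U\sim Q_X$,
independent of $Y$ given $X$.

\begin{definition}[Multicalibration error]
For each $v$ with $\pi_v:=\Pbb_Q(U=v)>0$, let
\[
\beta(v,g):=\bigl|\E_Q[g(X)\V(v,Y)\mid U=v]\bigr|\in[0,1].
\]
For $p\ge1$, the ordinary and swap weighted $L_p$ errors are
\[
\MC^{(p)}_P(Q;G):=\max_{g\in G}\sum_v\pi_v\,\beta(v,g)^p
\quad\le\quad
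\SMC^{(p)}_P(Q;G):=\sum_v\pi_v\max_{g\in G}\beta(v,g)^p .
\]
\end{definition}

These are the metrics of \cite{CLNR26a}, and $\MC^{(1)}$ is the ECE metric. By
Jensen's inequality, the $p$th root of either error is nondecreasing in $p$.
Choosing the best sign for each prediction value gives
\begin{equation}\label{eq:dual}
\MC^{(1)}_P(Q;G)=\max_{g\in G}\ \sup_{\sigma:[0,1]\to[-1,1]}
\E_Q[\sigma(U)g(X)\V(U,Y)],
\end{equation}
and the supremum is attained by a $\pm1$-valued $\sigma$.

\subsection{Learners and minimax sample complexity}

A \emph{learner} maps $G$, an i.i.d.\ sample from $P$ and an independent random
seed to a predictor. Its cost on $(P,G)$ is the least sample size at which
$\MC^{(p)}_P(Q;G)\le\eps$ with probability at least $2/3$. Following
\cite{CLNR26a}, $\SC^{(\kappa)}_{\Gamma,p}(\eps)$ is the infimum over learners
of the worst cost over instances with $|G|\le\lceil\eps^{-\kappa}\rceil$.

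\subsection{Elicitable properties}

We use the same two hypotheses as \cite{CLNR26a}, the first for the lower bound
and the second for the upper bound. Appendix~\ref{app:regular} checks both for
means, expectiles and quantiles.

\begin{definition}[Regular property]\label{def:regular}
The property $\Gamma$ is \emph{regular} if there are numbers $0<a<b<1$,
constants $c_\Gamma,C_\Gamma>0$ and distributions $(D_t)_{t\in[a,b]}$ such that,
with $M(v,t):=\E_{Y\sim D_t}\V(v,Y)$, for all $t,t'\in[a,b]$ and $v\in[0,1]$:
\begin{enumerate}
\item $\Gamma(D_t)=t$, so that $M(t,t)=0$;
\item $(v-t)M(v,t)\ge c_\Gamma(v-t)^2$;
\item $\KL(D_t\,\|\,D_{t'})\le C_\Gamma(t-t')^2$.
\end{enumerate}
\end{definition}

\begin{definition}[Lipschitz hypothesis]
Let $\rho\ge1$. A function $M:[0,1]\to\mathbb R$ is \emph{$\rho$-admissible} if
it is $\rho$-Lipschitz and $M(0)\le0\le M(1)$. A distribution $P$ is
$\rho$-admissible if $M_x(v):=\E[\V(v,Y)\mid X=x]$ is $\rho$-admissible for
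almost every $x$.
\end{definition}

\section{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
For every regular property $\Gamma$ there is a constant $c>0$ with the following
property. Let $p\ge1$ and $\eps>0$, and let $m$ be an integer with
$17\le m\le c\,\eps^{-1/p}$. Then there are a family $G_m$ of $O(\log^3m)$
binary groups on $[m]$ and a finite family $\mathcal H$ of distributions on
$[m]\times\mathcal Y$ such that any learner whose output $Q$ from $n$ samples
satisfies
\[
\Pbb\bigl(\MC^{(p)}_P(Q;G_m)\le\eps\bigr)\ge\tfrac23
\qquad\text{for all }P\in\mathcal H
\]
has $n\ge c\,m\,\eps^{-2/p}$.
\end{theorem}

The largest allowed $m$ gives $n=\Omega(\eps^{-3/p})$. The domain size
$m\asymp\eps^{-1/p}/\log(1/\eps)$ used in \cite{CLNR26a} gives
$n=\Omega(\eps^{-3/p}/\log(1/\eps))$, which implies the theorem as stated there.

\begin{corollary}[Minimax lower bound]\label{cor:minimax}
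For regular $\Gamma$ and fixed $p\ge1$ and $\kappa>0$, we have
$\SC^{(\kappa)}_{\Gamma,p}(\eps)=\Omega(\eps^{-3/p})$.
\end{corollary}

\subsection{The hard groups: random square waves}

Thresholds on $[m]$ are placed at the half-integers
$R:=\{\frac12,\frac32,\dots,m+\frac12\}$.

\begin{lemma}[Square waves]\label{lem:waves}
For every $m\ge2$ there are $k=O(\log^3m)$ groups $g_\ell:[m]\to\{0,1\}$ and
coefficients $\sigma_\ell:R\to[-1,1]$ such that
\[
h(r,i):=\frac1k\sum_{\ell=1}^k\sigma_\ell(r)g_\ell(i)
\qquad\text{satisfies}\qquad
(r-i)\,h(r,i)\ge\frac1{32}\quad\text{for all }r\in R,\ i\in[m].
\]
\end{lemma}

\begin{proof}
Put $\alpha:=1/\log_2m\le1$. Let $s$ be $1$ or $\alpha$ with equal probability.
Given $s$, draw $\omega>0$ from the Gamma density proportional to
$\omega^{s-1}e^{-\omega}$. Independently draw $\phi$ uniformly from $[0,2\pi]$,
and set
\[
g(i):=\ind{\cos(\omega i+\phi)\ge0},\qquad \sigma(r):=\sin(\omega r+\phi).
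\]
Write $d:=r-i$. Averaging over the phase gives
\[
\E[\sigma(r)g(i)\mid\omega]
=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\sin(\omega d+u)\,du
=\frac{\sin(\omega d)}{\pi}.
\]
The Gamma characteristic function is
$\E[e^{\mathrm i\omega d}\mid s]=(1-\mathrm id)^{-s}$, where
$\mathrm i=\sqrt{-1}$. Taking imaginary parts,
\[
\E[\sigma(r)g(i)]
=\frac1{2\pi}\left(\frac d{1+d^2}
+\frac{\sin(\alpha\arctan d)}{(1+d^2)^{\alpha/2}}\right).
\]
This is odd in $d$. For $\frac12\le d\le m-\frac12$ we have
$d/(1+d^2)\ge1/(5d)$ and $(1+d^2)^{\alpha/2}\le m^\alpha=2$, and concavity gives
$\sin(\alpha\arctan d)\ge\alpha\sin(\arctan d)\ge\alpha/\sqrt5$. Since
$2\sqrt5<5$ and $10\pi<32$,
\[
\E[\sgn(d)\,\sigma(r)g(i)]\ge\frac1{32|d|}+\frac\alpha{32}.
\]
Now take $k:=\lceil2048\,\alpha^{-2}\log(2m^2)\rceil$ independent copies of
$(\sigma,g)$. By Hoeffding's inequality, $\sgn(d)h(r,i)$ falls more than
$\alpha/32$ below its mean with probability at most
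$e^{-k\alpha^2/2048}\le1/(2m^2)$. There are $m(m+1)<2m^2$ pairs $(r,i)$, so for
some realization this happens for none of them.
\end{proof}

Fix such a realization and let $G_m:=\{g_1,\dots,g_k\}$.

\subsection{Multicalibration implies few misses}

Let $\gamma>0$, and let $t=(t_1,\dots,t_m)$ be points of $[a,b]$ with
$t_{i+1}-t_i\ge2\gamma$. Let $P_t$ be the distribution in which $X$ is uniform
on $[m]$ and $Y\sim D_{t_i}$ given $X=i$. The \emph{miss rate} of a predictor is
\[
\miss_t(Q):=\frac1m\sum_{i=1}^mQ_i\bigl(\{v:|v-t_i|\ge\gamma\}\bigr).
\]

\begin{proposition}[Few misses]\label{prop:miss}
Every predictor $Q$ satisfies
$\displaystyle\MC^{(1)}_{P_t}(Q;G_m)\ge\frac{c_\Gamma\gamma}{32}\,\miss_t(Q)$.
\end{proposition}

\begin{proof}
For $v\in[0,1]$, let $j$ be the number of levels $t_i\le v$, and put
$r(v):=j+\frac12$. If $i\le j$, then $v-t_i\ge t_j-t_i\ge2\gamma(j-i)$. If
$i>j$, then $t_i-v>t_i-t_{j+1}\ge2\gamma(i-j-1)$. In both cases
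\[
|r(v)-i|\le\frac{|v-t_i|}{2\gamma}+\frac12,
\]
and the right side is at most $|v-t_i|/\gamma$ when $|v-t_i|\ge\gamma$.

By Lemma~\ref{lem:waves} and regularity, $h(r(v),i)$ and $M(v,t_i)$ are both
nonnegative for $i\le j$ and both negative for $i>j$. Hence
\[
h(r(v),i)\,M(v,t_i)\ \ge\ \frac{c_\Gamma|v-t_i|}{32\,|r(v)-i|}
\ \ge\ \frac{c_\Gamma\gamma}{32}\,\ind{|v-t_i|\ge\gamma}.
\]
Substitute $(v,i)=(U,X)$ and take expectations. The right side becomes
$\frac{c_\Gamma\gamma}{32}\miss_t(Q)$. The left side becomes
\[
\frac1k\sum_{\ell=1}^k\E_Q\bigl[\sigma_\ell(r(U))\,g_\ell(X)\,\V(U,Y)\bigr],
\]
and each expectation here is at most $\MC^{(1)}_{P_t}(Q;G_m)$ by
\eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set $\gamma:=128\,\eps^{1/p}/c_\Gamma$. Taking $c\le c_\Gamma(b-a)/512$ ensures
that $4\gamma m\le b-a$. For $\theta\in\{0,1\}^m$, define
\[
t(\theta)_i:=a+4\gamma(i-1)+2\gamma\theta_i,
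\qquad
\mathcal H:=\{P_{t(\theta)}:\theta\in\{0,1\}^m\}.
\]
These levels lie in $[a,b]$ and increase by at least $2\gamma$ at each step.

Consider two experiments. In both, $\theta$ is uniform and the learner computes
$Q$ from $n$ samples. Under the first law, $\mu$, the samples come from
$P_{t(\theta)}$. Under the second, $\nu$, they come from $P_{t(0)}$ regardless
of $\theta$. Let $E$ be the event that $\miss_{t(\theta)}(Q)\le\frac14$.

Under $\mu$, with probability at least $2/3$ we have $\MC^{(p)}\le\eps$, and
hence $\MC^{(1)}\le\eps^{1/p}=c_\Gamma\gamma/128$.
Proposition~\ref{prop:miss} then gives $\mu(E)\ge2/3$.

Under $\nu$, the predictor $Q$ is independent of $\theta$. Given $Q$, the miss
rate is an average of $m$ independent variables in $[0,1]$, since the $i$th
depends only on $\theta_i$. Each has mean at least $1/2$, because the two
candidates for $t(\theta)_i$ are $2\gamma$ apart and every prediction misses at
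least one of them. Hoeffding's inequality gives $\nu(E)\le e^{-m/8}$.

By the chain rule and regularity, $\KL(\mu\,\|\,\nu)\le nC_\Gamma(2\gamma)^2$.
Apply data processing to the indicator of $E$, whose entropy is at most
$\log2$:
\begin{equation}\label{eq:change}
4C_\Gamma n\gamma^2\ \ge\ \KL(\mu\,\|\,\nu)
\ \ge\ \mu(E)\log\frac1{\nu(E)}-\log2\ \ge\ \frac m{12}-\log2 .
\end{equation}
For $m\ge17$ the right side is at least $m/24$. Thus
$n\ge m/(96C_\Gamma\gamma^2)$, which is at least $c\,m\,\eps^{-2/p}$ once
$c\le c_\Gamma^2/(96\cdot128^2\,C_\Gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $m=\lfloor c\,\eps^{-1/p}\rfloor$, so that $|G_m|\le\eps^{-\kappa}$ for
small $\eps$. The definition of $\SC$ lets the successful sample size depend on
the instance, so suppose only that it is at most $n$ for each $P\in\mathcal H$.
Repeat the proof above, running the learner on all $n$ prefixes of the sample,
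and let $E$ be the event that some output has miss rate at most $\frac14$. Then
$\mu(E)\ge2/3$ and $\nu(E)\le ne^{-m/8}$, so \eqref{eq:change} holds with right
side $m/12-\log(2n)$. Hence $2n\ge e^{m/24}$ or $n\ge m/(96C_\Gamma\gamma^2)$.
Either way, $n=\Omega(\eps^{-3/p})$.
\end{proof}

\begin{remark}
For $p=1$ the proof uses the error only through \eqref{eq:dual}. With $\sigma$
ranging over Borel functions, that formula is the total-variation definition of
ECE for predictors with arbitrary support. The lower bound therefore covers
those predictors without a quantization step.
\end{remark}

\section{Upper Bounds}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\eps\in(0,1)$ and $p,\rho\ge1$. There are learners that, for every finite
$G$ and every $\rho$-admissible $P$, achieve the following with probability at
least $2/3$. The implied constants are universal.
\begin{enumerate}
\item[(a)] $\MC^{(p)}_P(Q;G)\le\SMC^{(p)}_P(Q;G)\le\eps$, from
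\[
n=O\Bigl(\rho\,\eps^{-3/p}\log\frac{2\rho|G|}\eps\Bigr)\ \text{ if }p\le2,
\qquad
n=O\Bigl(\rho\,\eps^{-(p+1)/p}\log\frac{2\rho|G|}\eps\Bigr)\ \text{ if }p\ge2 .
\]
\item[(b)] $\MC^{(1)}_P(Q;G)\le\eps$, from
$n=O(\rho\,\eps^{-3}+\eps^{-2}\log|G|)$.
\end{enumerate}
\end{theorem}

\subsection{Constructing the averaged predictor}

Given $\delta\in(0,1]$, let $N:=\lceil\rho/\delta\rceil$ and
$\Lambda:=\{0,\frac1N,\dots,1\}$, so that $|\Lambda|\le3\rho/\delta$.

\begin{lemma}[Hedging]\label{lem:hedge}
For every $\psi:\Lambda\to\mathbb R$ there is a distribution $q[\psi]$ on
$\Lambda$ such that, for all $\rho$-admissible $M$,
\[
\E_{U\sim q[\psi]}\bigl[\psi(U)M(U)-\delta|\psi(U)|\bigr]\le0 .
\]
\end{lemma}

\begin{proof}
If $\psi(0)\ge0$, predict $0$. Otherwise, if $\psi(1)\le0$, predict $1$. In
these cases $\psi(U)M(U)\le0$. In the remaining case, take the first adjacent
grid points $u<u'$ with $\psi(u)<0\le\psi(u')$, and mix them so that
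$\E\psi(U)=0$. Then
$\E[\psi(U)M(U)]=\E[\psi(U)(M(U)-M(u))]\le\delta\,\E|\psi(U)|$.
\end{proof}

\begin{proposition}[Learning against a finite set of tests]\label{prop:tests}
Let $F$ be a finite set of functions
$f:\mathcal X\times\Lambda\to[-\frac14,\frac14]$. There is a learner that, from
$n$ samples of any $\rho$-admissible $P$, outputs a predictor $Q$ supported on
$\Lambda$ such that, with probability at least $2/3$, every $f\in F$ satisfies
\begin{equation}\label{eq:tests}
\E_Q\bigl[f(X,U)\V(U,Y)-\delta|f(X,U)|-8f(X,U)^2\bigr]
\ \le\ \eta:=\frac{2\log(6|F|)}n .
\end{equation}
\end{proposition}

\begin{proof}
Define the payoff $z_f(x,u,y):=f(x,u)\V(u,y)-\delta|f(x,u)|$, so that
$|z_f|\le2|f|\le\frac12$. Start with wealths $W_0(f):=1$. In round
$t=1,\dots,n$, form the rule
\[
q_t(x):=q[\psi_{t,x}],\qquad\text{where }\ 
\psi_{t,x}(u):=\sum_{f\in F}W_{t-1}(f)f(x,u).
\]
Take the next example $(X_t,Y_t)$, draw $U_t\sim q_t(X_t)$, and update
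\[
Z_t(f):=z_f(X_t,U_t,Y_t),\qquad W_t(f):=W_{t-1}(f)\,(1+Z_t(f))>0 .
\]
The output is $Q_x:=\frac1n\sum_tq_t(x)$. Let $\E_{t-1}$ denote expectation
given the first $t-1$ rounds.

In round $t$, the total wealth changes by
\[
\sum_fW_{t-1}(f)Z_t(f)\le
\psi_{t,X_t}(U_t)\V(U_t,Y_t)-\delta|\psi_{t,X_t}(U_t)| .
\]
Given the past and $X_t$, the right side has nonpositive mean, by
Lemma~\ref{lem:hedge} with $M=M_{X_t}$. Hence $\E\sum_fW_n(f)\le|F|$.

Next let $A_t(f):=\E_{t-1}[Z_t(f)-2Z_t(f)^2]$ and $A(f):=\sum_{t=1}^nA_t(f)$.
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-\frac12$,
\[
\E_{t-1}\bigl[(1+Z_t(f))^{-1}\bigr]\le1-A_t(f)\le e^{-A_t(f)} .
\]
As $A_t(f)$ is determined by the past, iterating gives
$\E[e^{A(f)}/W_n(f)]\le1$.

By Markov's inequality, with probability at least $2/3$ both $\sum_fW_n(f)$ and
$\sum_fe^{A(f)}/W_n(f)$ are at most $6|F|$. Multiplying the two terms that
belong to $f$ gives $A(f)\le2\log(6|F|)$. Finally, each example is independent
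of the past and $Q$ is the average of the rules $q_t$, so
\[
\frac{A(f)}n=\E_Q[z_f-2z_f^2]\ge\E_Q[z_f-8f^2].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of (a)]
First let $p\ge2$, and set $\delta:=\eps^{1/p}/8$. Let $F$ consist of the tests
\[
f(x,u)=\pm\lambda\,g(x)\ind{u=v},
\]
where $g\in G$, $v\in\Lambda$, and $\lambda$ is a power of two in
$[\delta/8,1/4]$. Then $|F|\le2|G||\Lambda|\log_2(8/\delta)$. Assume that
\eqref{eq:tests} holds for all of them.

Write $\beta_v:=\max_g\beta(v,g)$, and suppose that $\beta_v\ge4\delta$. Apply
\eqref{eq:tests} with the maximizing group, the sign of its bias, and a power of
two $\lambda\in[\beta_v/32,\beta_v/16]$. This gives
\[
\eta\ \ge\ \lambda\pi_v(\beta_v-\delta-8\lambda)
\ \ge\ \frac{\pi_v\beta_v^2}{128}\ \ge\ \frac{\pi_v\beta_v^p}{128}.
\]
The values with $\beta_v<4\delta$ contribute at most $(4\delta)^p\le\eps/4$ in
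total. Therefore
\[
\SMC^{(p)}_P(Q;G)=\sum_v\pi_v\beta_v^p\le\frac\eps4+128|\Lambda|\eta .
\]
This is at most $\eps$ when $n\ge512|\Lambda|\log(6|F|)/\eps$, which is the
claimed bound.

For $p<2$, run the learner for $p=2$ with accuracy $\eps^{2/p}$, and use
$\SMC^{(p)}\le(\SMC^{(2)})^{p/2}$.
\end{proof}

\begin{proof}[Proof of (b)]
Set $\delta:=\eps/4$, and let $F$ consist of the tests
$\frac\delta4\sigma(u)g(x)$ with $g\in G$ and $\sigma\in\{\pm1\}^\Lambda$. By
\eqref{eq:dual} and \eqref{eq:tests},
\[
\frac\delta4\,\MC^{(1)}_P(Q;G)\le\frac{\delta^2}4+\frac{\delta^2}2+\eta .
\]
So the error is at most $4\delta=\eps$ when $\eta\le\delta^2/4$. This holds as
soon as $n\ge8\delta^{-2}\log(6\cdot2^{|\Lambda|}|G|)$, a quantity that is
$O(\rho\,\eps^{-3}+\eps^{-2}\log|G|)$.
\end{proof}

\section{Discussion and Open Problems}

For ECE, the two theorems agree up to a constant factor whenever the group
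budget lies between a large multiple of $\log^3(1/\eps)$ and $e^{O(1/\eps)}$. We
do not know the smallest number of groups that forces $\eps^{-3}$ samples. In
Lemma~\ref{lem:waves}, two logarithmic factors pay for the sampling accuracy and
one for the union bound.

For $1<p\le2$ and polynomial budgets, our bounds differ by one factor of
$\log(1/\eps)$. For $p>2$, the gap between the exponents $3/p$ and $(p+1)/p$,
noted in \cite{CLNR26a}, is not addressed here. Our learners output randomized
predictors; for deterministic predictors under mean ECE, see \cite{NR26}.

\appendix

\section{Regularity Verifications}\label{app:regular}

Here $\mathcal Y=[0,1]$. We bound KL divergence by $\chi^2$ divergence, using
$\log x\le x-1$. The first two families are those of \cite{CLNR26a}.

\paragraph{The mean.}
Take $D_t=\mathrm{Ber}(t)$ for $t\in[\frac14,\frac34]$. Then $M(v,t)=v-t$ and
\[
\KL(D_t\,\|\,D_{t'})\le\frac{(t-t')^2}{t'(1-t')}\le\frac{16}3(t-t')^2 .
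\]
Every $P$ is $1$-admissible.

\paragraph{Expectiles.}
For $\tau\in(0,1)$, let $\V(v,y)=|\tau-\ind{y\le v}|\,(v-y)$. For
$t\in[\frac14,\frac34]$, take
\[
D_t=\mathrm{Ber}(w_t),\qquad w_t:=\frac{(1-\tau)t}{(1-\tau)t+\tau(1-t)} .
\]
Then $M(v,t)=(1-w_t)(1-\tau)v-w_t\tau(1-v)$ is affine in $v$, vanishes at $v=t$,
and has slope at least $\min\{\tau,1-\tau\}$. The map $t\mapsto w_t$ is
Lipschitz and stays away from $0$ and $1$, so the Bernoulli $\chi^2$ bound gives
the KL condition. Each function $\V(\cdot,y)$ is $1$-admissible, and hence so is
every $P$.

\paragraph{Quantiles.}
For $\tau\in(0,1)$, let $\V(v,y)=\ind{y\le v}-\tau$, and fix a density bound
$\rho>1$. Every $P$ whose conditional label densities are at most $\rho$ is
$\rho$-admissible. Let $D_t$ have density
\[
1+\lambda_t(2y-1),\qquad \lambda_t:=\frac{t-\tau}{t(1-t)},
\]
where $t$ ranges over a closed interval around $\tau$ small enough that
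$|\lambda_t|\le\min\{\frac12,\rho-1\}$. These densities lie in $[\frac12,\rho]$.
The function $M(v,t)=v-\lambda_tv(1-v)-\tau$ vanishes at $v=t$ and has
derivative at least $\frac12$ in $v$. Finally,
\[
\KL(D_t\,\|\,D_{t'})\le2(\lambda_t-\lambda_{t'})^2\int_0^1(2y-1)^2\,dy
\le(\lambda_t-\lambda_{t'})^2,
\]
and $t\mapsto\lambda_t$ is Lipschitz on the interval. Thus the quantile is
regular, and its hard distributions belong to the class covered by
Theorem~\ref{thm:upper}.

\end{document}
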